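# Estimating spot volatility under slowly mixing microstructure noise and infinite variation jumps: minimax rates and the need for distant data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spot volatility can be estimated from $n$ noisy prices at the rate $n^{-1/8}$ when the noise is independent. We determine how much serial dependence this rate tolerates. The volatility has Brownian regularity, and the price has a bounded number of stable-like jump components, possibly asymmetric, with indices bounded away from 2. The noise is a stationary sequence, independent of the price and of unknown law, with strong mixing coefficients $O(k^{-v})$. It needs no moments, and it may be multiplied by a Lipschitz scale process if it has a first moment. With data from a window of length $h\ge n^{-1/4}$, the minimax error is of exact order $n^{-1/8}\vee(nh)^{-v/(2v+1)}$. Thus $n^{-1/8}$ is attainable if and only if $v\ge1/6$, a range that includes noise with long memory. For $v<1/4$ it cannot be attained from a window of the usual length $n^{-1/4}$. Changes of volatility are much easier to estimate. If the noise scale is constant and every jump component has either a constant coefficient or an index of at most $4/3$, they can be estimated at the rate $n^{-1/8}$, in probability, under a logarithmic mixing condition. Under that condition the level has no polynomial rate.

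## 1. Introduction

High-frequency prices allow volatility to be measured at a single instant, which is what intraday risk management and event studies require. The standard model for the log-price is
$$
X_t=X_0+\int_0^t b_s\,ds+\int_0^t\sigma_s\,dB_s+J_t,\qquad t\in[0,1],
$$
where $B$ is a Brownian motion and $J$ is a jump process. The target is the spot volatility $\sigma_\tau^2$ at a given time $\tau$.

The first obstacle is that jumps of infinite variation resemble the Brownian part. Jacod and Reiss (2014) showed that they slow down the estimation of integrated volatility unless they have some structure. For stable-like jumps, Jacod and Todorov (2014) removed the resulting bias with the empirical characteristic function. Boniece, Figueroa-López and Zhou (2025) obtained rate-optimal spot estimators from noiseless data for asymmetric jumps of index below $20/11$.

The second obstacle is market microstructure noise. One observes
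$$
Y_i=X_{i/n}+w_{i/n}\,\chi_i,\qquad i=0,\dots,n, \tag{1}
$$
where $\chi$ is stationary and $w$ is a scale process. For independent noise the benchmark rate is $n^{-1/8}$. Figueroa-López and Wu (2024) attain it with the pre-averaging method of Jacod et al. (2009), and Munk and Schmidt-Hieber (2010) give lower bounds in such models.

Actual noise is serially dependent (Jacod, Li and Zheng, 2017). Rate-optimal methods for this case are due to Jacod, Li and Zheng (2019), Li, Laeven and Vellekoop (2018) and, including spot volatility, Li and Linton (2021). They correct for the long-run variance of the noise, which must therefore be finite. For example, the central limit theorem of Li, Laeven and Vellekoop assumes moments of all orders and mixing coefficients $O(k^{-v})$ with $v>4$. Yet trade signs, which drive the bid-ask bounce, have autocorrelations that decay roughly like $k^{-0.6}$ (Lillo, Mike and Farmer, 2005).

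Liu and Liu (2022) treat both obstacles for spot volatility and come within a logarithmic factor of $n^{-1/8}$. In their theorems $\chi$ is Gaussian and $d_n$-dependent, and at that rate $d_n$ can grow only like a power of $\log n$. Their bias correction for indices above $3/2$ assumes symmetric jumps. Their work leads to the question studied here: how much dependence is compatible with the rate $n^{-1/8}$, and what is possible beyond that point?

We work with their price model, without symmetry, and with noise whose strong mixing coefficients are $O(k^{-v})$ for some $v>0$. There are three contributions.

First, we find the minimax rate, with no logarithmic gap. It is $n^{-1/8}$ for $v\ge1/6$ and $n^{-v/(2v+1)}$ for $v<1/6$. The noise may have non-summable autocovariances, and it needs no moments when $w$ is constant. Quadratic forms in the returns need $v\ge1/2$ to reach $n^{-1/8}$ in mean absolute error.

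Second, for $v<1/4$ the problem is no longer local. We give the exact rate as a function of the length of the data window. At $v=1/6$, an optimal estimator of $\sigma_\tau^2$ must use a window of length of order one, over which the volatility itself moves by an amount of order one.

Third, slow mixing affects the level of the volatility much more than its changes. Suppose that $w$ is constant and that jump components of index above $4/3$ have constant coefficients. Then $\sigma_\tau^2-\sigma_{\tau'}^2$ can be estimated at the rate $n^{-1/8}$, in probability, even if the mixing coefficients decay only like $(\log k)^{-16}$.

In one respect our model is narrower than that of Liu and Liu. Our $w$ is Lipschitz, whereas theirs may be as rough as a Brownian path.

The constructions adapt several known ideas. Characteristic functions of pre-averaged returns were used by Jacod and Todorov (2018) and by Liu and Liu (2022). Cancelling noise by comparing two lags goes back to Zhou (1996). Our nonlinear pre-average is a relative of the remedian (Rousseeuw and Bassett, 1990) and of the median of means, which Lovas and Tukora (2026) study under mixing. The telescoping over scales resembles multilevel Monte Carlo (Giles, 2008), and the jump correction is Prony's method. Adding simulated noise follows Cook and Stefanski (1994). The lower bound trades Gaussian variance against compound Poisson variables, as Jacod and Reiss (2014) do, here inside a randomized Lévy construction of Brownian motion.

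Section 2 gives the assumptions, Section 3 the estimators and Section 4 the theorems. Section 5 concludes. All proofs are in the Appendix.

## 2. Model setup

Fix $A\ge2$, an integer $K\ge1$ and $\bar\beta\in[1,2)$. Fix also a function $G$ with $G(x)\to0$ as $x\to\infty$ and $G(x)\ge1\wedge2x^{-2}$. It may decay arbitrarily slowly.

### 2.1. Latent log-price process

On a probability space with filtration $(\mathcal F_t)_{t\le1}$, let
$$
X_t=X^0_t+\int_0^t\sigma_s\,dB_s+\sum_{k=1}^K\int_0^t\gamma^{(k)}_{s-}\,dL^{(k)}_s .
$$

**Assumption 1.** The processes $X^0$ and $\theta=(\sigma,\gamma^{(1)},\dots,\gamma^{(K)})$ are adapted and càdlàg, and $\theta$ takes values in $[-A,A]^{K+1}$. For $s\le t$,
$$
\mathbf E|\theta_t-\theta_s|^2\le A(t-s),\qquad \mathbf E\Big[1\wedge\sup_{s\le r\le t}|X^0_r-X^0_s|\Big]\le A(t-s).
$$

**Assumption 2.** $(B,L^{(1)},\dots,L^{(K)})$ is an $(\mathcal F_t)$-Lévy process with independent components. Each $L^{(k)}$ is a purely discontinuous martingale whose Lévy measure $\nu_k$ is carried by $[-1,1]$. For some unknown $\beta_k\in[1,\bar\beta]$,
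$$
\int_0^1\big|\nu_k(\{|y|>x\})-x^{-\beta_k}\big|\,dx\le A .
$$

The process $X^0$ contains the drift, the large jumps and any further jumps of finite variation. Leverage effects and volatility jumps are allowed. The $L^{(k)}$ need not be symmetric, their indices need not be separated, and $K$ is only an upper bound on their number. After the usual localization, the price model of Liu and Liu (2022) satisfies both assumptions, with each one-sided jump process counted as a component.

### 2.2. Market microstructure noise

**Assumption 3.** The sequence $(\chi_i)_{i\in\mathbb Z}$ is strictly stationary and independent of $\mathcal F_1$, and $\mathrm P(|\chi_0|>x)\le G(x)$ for $x>0$. The process $w$ is adapted and takes values in $[1/A,A]$. Either $w$ is constant in time, or $|w_t-w_s|\le A|t-s|$ and $\mathbf E|\chi_0|\le A$.

The strong mixing coefficients of $\chi$ are
$$
\alpha(k)=\sup\big\{|\mathrm P(E\cap F)-\mathrm P(E)\mathrm P(F)|:\ E\in\sigma(\chi_i,i\le0),\ F\in\sigma(\chi_i,i\ge k)\big\}.
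$$
We consider two classes of models satisfying Assumptions 1–3.

- The class $\mathcal P(v)$, for $v>0$, is defined by $\alpha(k)\le Ak^{-v}$ for all $k\ge1$.
- The class $\mathcal Q$ is defined by three conditions. We require $\alpha(k)\le A(\log(k+2))^{-16}$ for all $k\ge1$. The process $w$ is constant in time. For each jump component, either $\gamma^{(k)}$ is constant in time or $\beta_k\le4/3$.

## 3. Spot volatility estimator

### 3.1. Pre-averaging by iterated trimming

When $v<1$, an average of $q$ noise terms can fluctuate by much more than $q^{-1/2}$. We therefore average in stages and discard the two extreme values at each stage. For $m\ge3$ let
$$
O_m(y)=\frac{y_1+\dots+y_m-\max_i y_i-\min_i y_i}{m-2}.
$$
For $k\ge0$ put
$$
m_k=(k+2)^2,\qquad q_0=1,\qquad g_k=\lceil q_k/m_k\rceil,\qquad q_{k+1}=m_k(q_k+g_k).
$$
The blocks of level $k$ in a vector are its successive stretches of $q_k$ coordinates, separated by gaps of $g_k$ coordinates. Let $T^{(0)}(y)=y_1$. Define $T^{(k+1)}$ on $\mathbb R^{q_{k+1}}$ by applying $O_{m_k}$ to the values of $T^{(k)}$ on the $m_k$ blocks of level $k$.

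For $q\ge6$, take the largest $k$ with $3(q_k+g_k)\le q$ and put $m=\lfloor q/(q_k+g_k)\rfloor$, so that $3\le m\le6m_k$. Define $T_q$ on $\mathbb R^q$ by applying $O_m$ to the values of $T^{(k)}$ on the first $m$ blocks of level $k$.

Lemma 1 shows that $T_q(\chi_1,\dots,\chi_q)$ lies within $O_p(q^{-1/2})$ of a constant. That constant is unknown and need not be the mean, but it cancels in returns.

### 3.2. Local statistics

Let $q=\lfloor\sqrt n/2\rfloor$. A *step* is an integer $p\in[\sqrt n,n]$, and we write $\Delta=p/n$. A *cell* is a time interval $[i/n,(i+3p)/n]$. It provides three readings and two complex exponentials:
$$
Z_l=T_q(Y_{i+lp+1},\dots,Y_{i+lp+q})\quad(l=0,1,2),\qquad
U(u)=\Big(e^{\mathrm iu(Z_l-Z_0)/\sqrt\Delta}\Big)_{l=1,2}.
$$

Let $\Gamma$ be a fixed $C^2$ function on $\mathbb C^2=\mathbb R^4$ with $\Gamma(z)=\log|z_1/z_2|$ whenever $|z_1|,|z_2|\ge1/2$. Let $u_0$ be the small constant of Lemma 3, and put $u_r=2^{-r}u_0$. Let $\varpi$ be the symmetric triangular density on $[1/2,1]$. For a function $z:(0,u_0]\to\mathbb C^2$ define
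$$
\mathcal S(z)=\Big(\int\Gamma(z(u))\,\omega_r(u)\,du\Big)_{r=0,\dots,2K},\qquad \omega_r(u)=\frac{2}{u^2u_r}\,\varpi\Big(\frac u{u_r}\Big).
$$
A *group* is a run of consecutive cells. Its *statistic* is $\mathcal S(\bar U)$, where $\bar U$ is the average of $U$ over its cells.

With constant coefficients and independent noise in the three readings, the ratio in $\Gamma$ would remove the noise exactly, whatever its law. The statistic would then estimate $\sigma^2\mathbf 1$, where $\mathbf 1=(1,\dots,1)$, plus a jump bias whose leading term lies in
$$
\mathcal E=\Big\{\Big(\sum_{k=1}^Ka_kz_k^r\Big)_{r=0,\dots,2K}:\ a_k\in\mathbb R,\ z_k\in[2^{2-\bar\beta},2]\Big\}.
$$
To remove this bias, let $\Pi(x)$ be the smallest minimizer of $c\mapsto\operatorname{dist}(x-c\mathbf 1,\mathcal E)$.

### 3.3. Spot volatility estimator

Dependence between the readings adds a bias of order $p^{-v}$. A short window forces a small step, and hence a large bias. However, the bias is nearly the same at nearby times. We therefore use small steps only to compare a short window with a longer one, and we use the largest step to fix the level.

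Let the data come from a closed interval $I\subset[0,1]$ of length $h\ge n^{-1/4}$ that contains $\tau$. Put
$$
\delta=n^{-1/8}\vee(nh)^{-v/(2v+1)},\qquad p_j=\big\lceil nh\delta^2\,2^{-3j/2}\big\rceil. \tag{2}
$$
To *tile* an interval means to place in it as many adjacent pieces as fit, starting at its first observation time.

If $h\le400\delta^2$, tile $I$ with cells of step $p_0$. Let $\widehat S$ be the statistic of the single group that they form.

If $h>400\delta^2$, proceed as follows.

1. Let $J=0\vee\lfloor\log_2(h/\delta)\rfloor$ and $I_0=I$. For $1\le j\le J$, let $I_j$ be a half of $I_{j-1}$ that contains $\tau$.
2. For a step $p$ and an interval $I'$, tile $I'$ with groups of $\lceil\Delta^{-1/2}\rceil$ cells. Let $\widehat C(p,I')$ be the average of their statistics.
3. Let $p_*=\lceil n\delta^4\rceil$ and $m_*=\lceil1/\delta\rceil$. A *short window* consists of $m_*$ adjacent groups, each of $m_*$ cells of step $p_*$. Its statistic $\widehat W$ is the coordinatewise interquartile mean of the $m_*$ group statistics. Here the interquartile mean of a distribution function $F$ is $\operatorname{mid}(F)=2\int_{1/4}^{3/4}F^{-1}(t)\,dt$.
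4. Tile $I_J$ with short windows. Let $\widehat W_\tau$ be the statistic of one nearest to $\tau$, and let $\overline W$ be the average over all of them. Set
$$
\widehat S=\widehat C(p_0,I_0)+\sum_{j=1}^J\big[\widehat C(p_j,I_j)-\widehat C(p_j,I_{j-1})\big]+\big[\widehat W_\tau-\overline W\big]. \tag{3}
$$

In both cases the estimator is $\widehat{\sigma^2}_{\tau,n}=\Pi(\widehat S)$.

### 3.4. Estimator of volatility changes

To compare two times $\tau'<\tau$, we add artificial volatility until their data look alike. Let $\widetilde B$ be a simulated Brownian motion, independent of everything else. Take the step $p=\ell_0q$ and groups of $k_0$ cells, where $\ell_0$ and $k_0$ are large integer constants. Let $N=\lceil n^{1/4}\rceil$.

For a time $t$, take $N$ adjacent groups starting at $\lceil nt\rceil/n$. Let $V_g(x)$ be the real part of the first coordinate of $\bar U(u_0)$ in group $g$, computed from the data $Y_i+\sqrt x\,\widetilde B_{i/n}$. Put
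$$
\widehat H_t(x)=T_N(V_1(x),\dots,V_N(x)).
$$
With $x_0=A^2+1$, let $\hat x$ be the smallest minimizer of $|\widehat H_\tau(x)-\widehat H_{\tau'}(x_0)|$ over $x\in[1,2A^2+1]$. The estimator of $\sigma_\tau^2-\sigma_{\tau'}^2$ is $\widehat D_n=x_0-\hat x$.

## 4. Asymptotic properties

**Theorem 1.** *Let $v>0$. There are positive constants $c,C,n_0$, depending only on $(v,A,G,K,\bar\beta)$, with the following property. Let $n\ge n_0$, let $I\subset[0,1]$ be a closed interval of length $h\ge n^{-1/4}$, let $\tau\in I$, and let $\delta$ be as in (2).*

1. *The estimator of Section 3.3 satisfies*
$$\sup_{\mathcal P(v)}\mathbf E\big|\widehat{\sigma^2}_{\tau,n}-\sigma_\tau^2\big|\le C\delta .$$
2. *Every estimator $\widetilde\sigma^2$ based on $\{Y_i:i/n\in I\}$, possibly randomized, satisfies*
$$\sup_{\mathcal P(v)}\mathrm P\big(|\widetilde\sigma^2-\sigma_\tau^2|\ge c\delta\big)\ge\tfrac14 .$$

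The lower bound uses only models with no jumps, deterministic volatility, $w\equiv1$, and symmetric noise whose moments of each order are bounded in $n$. The rate is therefore the same with or without the jumps, heavy tails and heteroscedasticity that $\mathcal P(v)$ allows.

With $h=1$, the rate $n^{-1/8}$ is attainable exactly when $v\ge1/6$. With $h$ of the usual order $n^{-1/4}$, it is attainable exactly when $v\ge1/4$. Between these two values, the necessary and sufficient window length is of order $n^{(1-6v)/(8v)}$.

The next result shows that nonlinear processing is essential. It covers untruncated pre-averaging, multiscale and realized kernel estimators with deterministic tuning.

**Theorem 2.** *Let $v>0$ and $\tau\in[0,1]$. There is $c>0$ such that, for all large $n$, every estimator*
$$
Q=a_0+\sum_{i,j=1}^na_{ij}(Y_i-Y_{i-1})(Y_j-Y_{j-1})
$$
*with deterministic coefficients satisfies $\sup_{\mathcal P(v)}\mathbf E|Q-\sigma_\tau^2|\ge c\,n^{-v/(2v+3)}$.*

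This rate is slower than $n^{-1/8}$ whenever $v<1/2$. Finally, changes of volatility need no polynomial mixing at all.

**Theorem 3.** *Fix $0\le\tau'<\tau<1$. The constants $u_0,\ell_0,k_0$ can be chosen, depending only on $(A,G,K,\bar\beta)$, so that*
$$
\lim_{R\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal Q}\ \mathrm P\Big(\big|\widehat D_n-(\sigma_\tau^2-\sigma_{\tau'}^2)\big|>Rn^{-1/8}\Big)=0 .
$$
*No estimator of this difference has a faster uniform rate over $\mathcal Q$. In contrast, for no $a>0$ is there an estimator of $\sigma_\tau^2$ with error $O_p(n^{-a})$ uniformly over $\mathcal Q$.*

## 5. Conclusion and future work

In the model of Section 2, the critical mixing exponent for spot volatility is $1/6$. It rises to $1/4$ if only a window of length $n^{-1/4}$ is used. In the class $\mathcal Q$, changes of volatility retain the rate $n^{-1/8}$ under logarithmic mixing.

The estimators were designed to identify these limits. Their tuning depends on the constants of the class, and we have not studied their finite sample behavior or their limit laws. Three further questions remain. The first is adaptation to an unknown $v<1/6$. The second is the treatment of a noise scale with a Brownian component. The third is how far the exponents $16$ and $4/3$ in the definition of $\mathcal Q$ can be improved; we do not claim that they are sharp.

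## Appendix

### A.1. Preliminary definitions

Constants $C$ depend only on the parameters of the class, and $n$ is large in terms of these parameters. We write $\alpha(x)=\alpha(\lceil x\rceil)$. For $v>1/4$ we have $\mathcal P(v)\subset\mathcal P(1/4)$, with the same $\delta$. So **in the upper bound for $\mathcal P(v)$ we assume $v\le1/4$**. Put $v'=v/(1+v)$. From (2),
$$
(n\delta^2)^{-v}\le(nh\delta^2)^{-v}\le\delta,\qquad n\delta^4\ge\sqrt n,\qquad nh\delta^2\ge\sqrt n. \tag{4}
$$

We use the inequality of Ibragimov (1962). If bounded complex variables $f$ and $g$ are measurable with respect to $\sigma$-fields $\mathcal A$ and $\mathcal B$ with mixing coefficient $a$, then
$$
|\mathbf E fg-\mathbf Ef\,\mathbf Eg|\le16a\|f\|_\infty\|g\|_\infty,\quad\text{and hence}\quad \mathbf E\big|\mathbf E[g|\mathcal A]-\mathbf Eg\big|\le16a\|g\|_\infty. \tag{5}
$$

Let $N_k=m_0\cdots m_{k-1}=((k+1)!)^2$. The ratio $q_k/N_k$ is bounded, because $q_{k+1}/N_{k+1}\le(1+1/m_k)\,q_k/N_k+1/N_k$. The map $O_m$ is nondecreasing, and $(m-2)^{-1}$-Lipschitz in each coordinate. Since $\prod_k m_k/(m_k-2)<\infty$, we obtain

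- **(T1)** $T_q(\lambda y+c\mathbf 1)=\lambda T_q(y)+c$ for $\lambda>0$ and $c\in\mathbb R$;
- **(T2)** $|T_q(y)-T_q(y')|\le\max_i|y_i-y'_i|$;
- **(T3)** $|T_q(y)-T_q(y')|\le Cq^{-1}\sum_i|y_i-y'_i|$.

The process $\vartheta_t=(\theta_t,w_t)$ takes values in $\Theta_0=[-A,A]^{K+1}\times[1/A,A]$ and satisfies $\mathbf E|\vartheta_t-\vartheta_s|^2\le C|t-s|$. Let $\Theta=[-A^3,A^3]^{K+1}\times[1/A,A]$. For $\vartheta=(\sigma,\gamma,w)\in\Theta$ define the *frozen model*
$$
X^\vartheta=\sigma B+\sum_k\gamma^{(k)}L^{(k)},\qquad Y_i^\vartheta=X^\vartheta_{i/n}+w\chi_i .
$$
Let $U^\vartheta$ be $U$ computed from $Y^\vartheta$. Put $\varphi(\vartheta,u)=\mathbf EU^\vartheta(u)$, and let $\Psi=\Psi(\vartheta,u)$ be the Lévy exponent for which $\mathbf E\exp(\mathrm iuX^\vartheta_{s\Delta}/\sqrt\Delta)=e^{-s\Psi}$. By (T1), $U^{\lambda\vartheta}(u)=U^\vartheta(\lambda u)$. For a cell starting at time $t$, the family $(U^\vartheta)_\vartheta$ is independent of $\mathcal F_t$.

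For each cell, let $M$ be $1$ plus $\Delta^{-1/2}$ times the oscillation of $(B,L^{(1)},\dots,L^{(K)})$ over the cell. By Doob's inequality, $\mathbf EM^2\le C$.

Finally, let $\|x\|$ be the distance from $x\in\mathbb R^{2K+1}$ to the linear span of the vectors $(2^{r(2-\beta_k)})_r$, $k\le K$. This is a seminorm, and $\operatorname{dist}(x,\mathcal E)\le\|x\|\le|x|$.

### A.2. Auxiliary lemmas

**Lemma 1.** *Let $\chi$ be strictly stationary, with $\mathrm P(|\chi_0|>x)\le G(x)$ and $\alpha(k)\le A(\log(k+2))^{-16}$. There are constants $\mu_q$, depending on the law of $\chi$, and a sequence $\Lambda_q\to\infty$, not depending on it, such that for large $q$*
$$
\mathbf E\big[q\,(T_q(\chi_1,\dots,\chi_q)-\mu_q)^2\wedge\Lambda_q\big]\le C .
$$
*If instead $\alpha(k)\le Ak^{-v}$, the same holds with $\Lambda_q=q^{v'}$.*

**Proof.** For a real variable $\zeta$ put $D(\zeta,R)=\min_\mu\mathbf E[(\zeta-\mu)^2\wedge R^2]$. Let $\zeta_1,\dots,\zeta_m$ be identically distributed. Suppose that the mixing coefficient between $\zeta_i$ and $(\zeta_1,\dots,\zeta_{i-1})$ is at most $a$ for every $i$. With $D=D(\zeta_1,R)$, we claim that
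$$
D(O_m(\zeta),R)\le\frac{mD}{(m-2)^2}+\frac{m^2D^2}{R^2}+37m^2aR^2. \tag{6}
$$

Let $\mu$ attain $D$, and let $\zeta'_i$ be the projection of $\zeta_i$ on $[\mu-R,\mu+R]$. Then $O_m(\zeta)=O_m(\zeta')$ unless at least two coordinates are changed. That event has probability at most $m^2(D^2/R^4+a)$.

It remains to bound the variance of
$$
O_m(\zeta')=\mu-R+\int_{\mu-R}^{\mu+R}O_m\big(1_{\{\zeta_1>x\}},\dots,1_{\{\zeta_m>x\}}\big)\,dx .
$$
For fixed $x$ and $x'$, the pair $(1_{\{\zeta_i>x\}},1_{\{\zeta_i>x'\}})$ takes at most three values. Making it independent of the preceding pairs changes their joint law by at most $3a$ in total variation. So the covariance of the integrands at $x$ and $x'$ is within $9ma$ of its value for independent $\zeta_i$. For independent $\zeta_i$, the inequality of Efron and Stein (1981) bounds the variance of $O_m(\zeta')$ by $m\operatorname{Var}(\zeta'_1)/(m-2)^2$. Hence $\operatorname{Var}O_m(\zeta')\le mD/(m-2)^2+36maR^2$, and (6) follows.

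Take $\lambda_k=m_k^4$ in the logarithmic case and $\lambda_k=N_k^{v'}$ in the polynomial case. For large $k$ we have $\lambda_k\ge m_k^4$ and $\lambda_{k+1}\le m_k\lambda_k$. Since $g_k\ge N_k/m_k$, the numbers $\epsilon_k=37m_k^3\lambda_k\alpha(g_k)$ are bounded by a fixed summable sequence. In the logarithmic case they are $O(k^{14}k^{-16})$.

For a constant $Q\ge1$ put
$$
R_k^2=Q^2\lambda_k/N_k,\qquad d_k=N_kQ^{-2}D(T^{(k)}(\chi),R_k).
$$
For large $k$ we have $R_{k+1}\le R_k$, so (6) gives
$$
d_{k+1}\le\Big(\frac{m_k}{m_k-2}\Big)^2d_k+\frac{d_k^2}{m_k}+\epsilon_k .
$$
While $d_k\le1$, the right side is at most $(1+C/m_k)d_k+\epsilon_k$. Let $C_*=\prod_k(1+C/m_k)<\infty$, and choose a large $k_1$ with $\sum_{k\ge k_1}\epsilon_k\le1/(2C_*)$. We have
$$
d_{k_1}\le\mathbf E\Big[\Big(N_{k_1}Q^{-2}\max_{i\le q_{k_1}}\chi_i^2\Big)\wedge\lambda_{k_1}\Big].
$$
By the tail bound, this is at most $1/(2C_*)$ for some $Q$ depending only on the class. By induction, $d_k\le1$ for all $k\ge k_1$.

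Apply (6) once more, with the $k$ and $m\in[3,6m_k]$ that define $T_q$. This gives $D(T_q(\chi),R_k)\le C/(mN_k)\le C/q$. Finally, $qR_k^2\ge\lambda_kq/N_k$. This tends to infinity, and in the polynomial case it is at least $q^{v'}$. $\square$

**Lemma 2.** *Consider $N$ consecutive cells $[t_j,t_{j+1}]$. Let $\xi_j$ be measurable with respect to $\mathcal F_{t_{j+1}}$ and the $\chi_i$ used by cell $j$. Suppose that $\mathbf E[\xi_j|\mathcal F_{t_j}]=0$ and $|\xi_j|\le M_j$, where $M_j$ is $\mathcal F_1$-measurable and $\mathbf EM_j^2\le C$. Then the average $\bar\xi$ satisfies*
$$
\mathbf E|\bar\xi|^2\le\frac CN\Big(1+\sum_{d=1}^N\alpha(dp/2)\Big). \tag{7}
$$
*The same holds with groups in place of cells. In $\mathcal P(v)$, the right side is at most $C(N^{-1}+(Np)^{-v})$, and*
$$
\mathbf E|\bar\xi|\le C\Big(N^{-1/2}+\min\{p^{-v},(Np)^{-v'}\}\Big). \tag{8}
$$

**Proof.** The variables $\mathbf E[\xi_j|\mathcal F_1]$ are martingale differences for $(\mathcal F_{t_{j+1}})_j$. Their average has $L^2$ norm at most $CN^{-1/2}$. So we may subtract them and argue conditionally on $\mathcal F_1$. The noise indices used by cells $j$ and $j+d$ are at least $dp/2$ apart, and (7) follows from (5).

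For (8), let $S_1,S_2,\dots$ be the sums over successive runs of $\ell\le N$ cells. Given $\mathcal F_1$, subtract from $S_i$ its conditional expectation with respect to $S_{i-2},S_{i-4},\dots$. By (5), these corrections contribute at most $C(\ell p)^{-v}$ to $\mathbf E|\bar\xi|$. What remains consists of two martingales, one for each parity of $i$. By (7), $\mathbf E|S_i|^2\le C\ell(1+\ell(\ell p)^{-v})$. Therefore
$$
\mathbf E|\bar\xi|\le C\Big((\ell p)^{-v}+N^{-1/2}+\sqrt{(\ell p)^{-v}\ell/N}\Big)\le C\big(N^{-1/2}+(\ell p)^{-v}+\ell/N\big).
$$
Take $\ell=1$ or $\ell=\lceil(Np)^{1/(1+v)}/p\rceil$. $\square$

**Lemma 3.** *In $\mathcal P(v)$ or $\mathcal Q$, there is $u_0\in(0,A^{-2}]$ such that the following holds for all steps $p$, all $\vartheta\in\Theta$ and all $0<u\le A^2u_0$.*

*(a) We have $\varphi_l=e^{-(l-q/p)\Psi}\kappa_l$ for $l=1,2$, with $|\kappa_1-\kappa_2|\le C\alpha(p/2)$. The numbers $\varphi_l$, $\kappa_l$ and $e^{-\Psi}$ lie within $1/4$ of $1$.*

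*(b) For fixed $w$, the quantities $U^\vartheta$, $e^{-\Psi}$, $\kappa_l$ and $\kappa_1-\kappa_2$ are Lipschitz in $(\sigma,\gamma)$. Their constants are $CM$, $C$, $C\sqrt{q/p}$ and $C\alpha(p/2)$ respectively.*

*(c) In $\mathcal P(v)$, for $\vartheta,\vartheta'\in\Theta_0$ and $u\le u_0$, we have $|\varphi(\vartheta,u)-\varphi(\vartheta',u)|\le C(|\vartheta-\vartheta'|+q^{-v'})$.*

**Proof.** Consider the cell starting at time 0. For $y\in\mathbb R^q$ put
$$
f(y)=\mathbf E\exp\Big(-\tfrac{\mathrm iu}{\sqrt\Delta}\,T_q\big((X^\vartheta_{i/n}-X^\vartheta_{q/n}+w(y_i-\mu_q))_{i\le q}\big)\Big),
$$
$$
g(y)=\mathbf E\exp\Big(\tfrac{\mathrm iu}{\sqrt\Delta}\,T_q\big((X^\vartheta_{i/n}+w(y_i-\mu_q))_{i\le q}\big)\Big).
$$
The increments of $X^\vartheta$ over $[0,q/n]$, $[q/n,lp/n]$ and $[lp/n,(lp+q)/n]$ are independent. Conditioning on $\chi$ and using (T1) gives the factorization in (a), with
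$$
\kappa_l=\mathbf E\big[f(\chi_1,\dots,\chi_q)\,g(\chi_{lp+1},\dots,\chi_{lp+q})\big].
$$
By stationarity, $\kappa_1-\kappa_2$ is a difference of two covariances. So (5) bounds it by $C\alpha(p/2)$.

By (T2), $U^\vartheta$ is Lipschitz in $(\sigma,\gamma)$ with constant $CM$. For the same reason $f$ and $g$ are Lipschitz with constant $C\sqrt{q/p}$, uniformly in $y$. Together with (5), this proves the claims on $\kappa_l$ and $\kappa_1-\kappa_2$ in (b). The claim on $e^{-\Psi}$ follows from its definition.

Since $\Delta^{-1/2}\le2\sqrt q$, Lemma 1 and (T2) give, for all $s>0$ in the frozen model,
$$
\mathbf E\big[1\wedge s|Z_l-Z_0|/\sqrt\Delta\big]\le C(s+\Lambda_q^{-1}). \tag{9}
$$
The same bound holds for the values of $T_q$ in $f$ and $g$ when $y$ is a block of the noise. Choosing $u_0$ small completes (a).

For (c), let $\lambda=w'/w$. Then $\varphi(\vartheta',u)=\varphi(\vartheta'/\lambda,\lambda u)$, and $\vartheta'/\lambda\in\Theta$ has last coordinate $w$. Use (9) with $s=|\lambda-1|u$, and then (b). $\square$

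**Lemma 4.** *For a cell starting at time $t$, for $s\le t$ and for $u\le u_0$,*
$$
\mathbf E|U(u)-U^{\vartheta_s}(u)|\le C\sqrt{t-s+\Delta}+C(t-s+\Delta)/\sqrt\Delta .
$$
*The second term can be omitted if $w$ is constant.*

**Proof.** On the cell, the increments of $X$ and $X^{\vartheta_s}$ differ by those of $X^0$ and by a martingale. By Doob's inequality, the supremum of the martingale has $L^2$ norm at most $C\sqrt{\Delta(t-s+\Delta)}$. By (T1), (T2) and Assumption 1, replacing $X$ by $X^{\vartheta_s}$ therefore costs at most $C\sqrt\Delta+C\sqrt{t-s+\Delta}$. If $w$ is not constant, (T3) shows that replacing it by $w_s$ changes each reading by at most $C(t-s+\Delta)$ in $L^1$. $\square$

**Lemma 5.** *(a) For all $x\in\mathbb R^{2K+1}$ and $c\in\mathbb R$, we have $|\Pi(x)-c|\le C\|x-c\mathbf 1\|$.*

*(b) Let $F(\vartheta,u)$ be a possibly random function on $\Theta\times(0,A^2u_0]$ with $F(\lambda\vartheta,u)=F(\vartheta,\lambda u)$ whenever both sides are defined. Suppose that $\mathbf E|F|\le\epsilon$, and that $\mathbf E|F(\vartheta,u)-F(\vartheta',u)|\le\epsilon|\vartheta-\vartheta'|$ whenever $w=w'$. Then, for all $\vartheta,\vartheta'\in\Theta_0$,*
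$$
\mathbf E\Big|\int\big(F(\vartheta,u)-F(\vartheta',u)\big)\omega_r(u)\,du\Big|\le C\epsilon|\vartheta-\vartheta'|.
$$

*(c) In $\mathcal P(v)$, the map $\vartheta\mapsto\mathcal S(\varphi(\vartheta,\cdot))$ is $C$-Lipschitz on $\Theta_0$. There is a function $\mathbf b_p$ on $\Theta_0$, with supremum and Lipschitz constant at most $Cp^{-v}$, such that*
$$
\big\|\mathcal S(\varphi(\vartheta,\cdot))-\sigma^2\mathbf 1-\mathbf b_p(\vartheta)\big\|\le C\sqrt\Delta .
$$

**Proof.** (a) Let $e,e'\in\mathcal E$ have nodes $z_k$ and $z'_k$. Write $\prod_k(z-z_k)(z-z_k')=\sum_r\pi_rz^r$. The vector $\pi$ is bounded and orthogonal to $e$ and $e'$, and $\pi\cdot\mathbf 1\ge(2^{2-\bar\beta}-1)^{2K}$. Hence
$$
|c-c'|\le C\,|(c\mathbf 1+e)-(c'\mathbf 1+e')| .
$$
It follows that the continuous function minimized by $\Pi(x)$ tends to infinity as $|c|\to\infty$, so $\Pi$ is well defined. It also follows that $|\Pi(x)-c|\le2C\operatorname{dist}(x-c\mathbf 1,\mathcal E)$.

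(b) With $\lambda=w'/w$,
$$
\int F(\vartheta',u)\,\omega_r(u)\,du=\int F(\vartheta'/\lambda,u)\,\lambda^{-1}\omega_r(u/\lambda)\,du .
$$
The two weights differ by at most $C|\lambda-1|$ in $L^1$. The point $\vartheta'/\lambda$ has last coordinate $w$ and lies within $C|\vartheta-\vartheta'|$ of $\vartheta$. This proves the claim.

(c) For $z\ge0$, Assumption 2 gives
$$
\int(1-\cos zy)\,\nu_k(dy)=z\int_0^1\sin(zx)\,\nu_k(\{|y|>x\})\,dx=c_kz^{\beta_k}+O(1+z),
$$
where $c_k=\int_0^\infty x^{-\beta_k}\sin x\,dx$. Here we used $|z\int_1^\infty x^{-\beta_k}\sin(zx)\,dx|\le2$. Therefore
$$
\operatorname{Re}\Psi=\tfrac12u^2\sigma^2+\sum_kc_k|u\gamma^{(k)}|^{\beta_k}\Delta^{1-\beta_k/2}+O(\sqrt\Delta).
$$
Now $\int\frac12u^2\omega_r\,du=1$, and $\int u^{\beta_k}\omega_r\,du$ is proportional to $2^{r(2-\beta_k)}$. So
$$
\Big\|\Big(\int\operatorname{Re}\Psi\;\omega_r\,du\Big)_r-\sigma^2\mathbf 1\Big\|\le C\sqrt\Delta. \tag{10}
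$$
By Lemma 3(a), $\Gamma(\varphi)=\operatorname{Re}\Psi+b$, where $b=\log|1+(\kappa_1-\kappa_2)/\kappa_2|$. By Lemma 3(a,b), $b$ is bounded by $Cp^{-v}$ and is $Cp^{-v}$-Lipschitz in $(\sigma,\gamma)$. Put $\mathbf b_p=(\int b\,\omega_r\,du)_r$, and apply (b) to $b$ and to $\Gamma(\varphi)$. $\square$

We write $\langle f\rangle_{I'}$ for the average of a process $f$ over an interval $I'$.

**Lemma 6.** *In $\mathcal P(v)$, if $|I'|\ge12\sqrt\Delta$, then*
$$
\mathbf E\big\|\widehat C(p,I')-\langle\sigma^2\mathbf 1+\mathbf b_p(\vartheta)\rangle_{I'}\big\|\le C\Big(\sqrt{\Delta/|I'|}+\min\{p^{-v},(n|I'|)^{-v'}\}+(np)^{-v/2}+n^{-v'}\Big).
$$

**Proof.** Let cell $j$ start at $t_j$. By Lemma 4, replacing each $U_j$ by $U_j^{\vartheta_{t_j}}$ costs $C\sqrt\Delta$. Fix $u$, and put $\phi_j=\varphi(\vartheta_{t_j},u)$ and $e_j=U_j^{\vartheta_{t_j}}(u)-\phi_j$.

Consider a group of $k=\lceil\Delta^{-1/2}\rceil$ cells, and let $\phi_\circ$ be its first $\phi_j$. Bars and sums refer to this group. Expanding both $\Gamma(\bar\phi+\bar e)$ and the $\Gamma(\phi_j)$ at $\phi_\circ$ gives
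$$
\Gamma(\bar\phi+\bar e)=\frac1k\sum_j\Gamma(\phi_j)+\nabla\Gamma(\phi_\circ)\cdot\bar e+O\Big(|\bar e|^2+\frac1k\sum_j|\phi_j-\phi_\circ|^2\Big).
$$
By (7) and Lemma 3(c), the remainder has expectation at most
$$
C\big(k^{-1}+(kp)^{-v}+k\Delta+q^{-2v'}\big)\le C\big(\sqrt\Delta+(np)^{-v/2}+n^{-v'}\big).
$$
The average of the linear terms over all groups is controlled by (8), with $N$ of order $|I'|/\Delta$.

Now integrate in $u$ and apply Lemma 5(c). The first terms yield a Riemann sum of $\sigma_t^2\mathbf 1+\mathbf b_p(\vartheta_t)$. This process has $L^1$ increments of at most $C|t-s|^{1/2}$, and the untiled part of $I'$ has length at most $C\sqrt\Delta$. So the Riemann sum differs from the average over $I'$ by at most $C\sqrt\Delta+C(\sqrt\Delta/|I'|)|I'|^{1/2}$ in $L^1$. $\square$

**Lemma 7.** *In $\mathcal P(v)$ there is a $C\sqrt\delta$-Lipschitz function $\mathbf b_*$ on $\Theta_0$ such that every short window, with starting time $s$, satisfies*
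$$
\mathbf E\big\|\widehat W-\sigma_s^2\mathbf 1-\mathbf b_*(\vartheta_s)\big\|\le C\delta .
$$

**Proof.** Here $\Delta\asymp\delta^4$, a group has length of order $\delta^3$, and the window has length of order $\delta^2$. For group $g$ put
$$
R_g^\vartheta=\mathcal S(\bar U_g^\vartheta)-\mathcal S(\varphi(\vartheta,\cdot)).
$$

*Step 1: size and regularity of $R_g^\vartheta$.* By (4), $p_*^{-v}\le\delta^{1-2v}\le\sqrt\delta$. Hence (8) shows that $e^\vartheta=\bar U_g^\vartheta-\varphi(\vartheta,\cdot)$ satisfies $\mathbf E|e^\vartheta|\le C\sqrt\delta$ at each $u$. If $w=w'$, then (8) and Lemma 3(b) also give $\mathbf E|e^\vartheta-e^{\vartheta'}|\le C\sqrt\delta\,|\vartheta-\vartheta'|$. Since $\Gamma$ is $C^2$, on bounded sets
$$
|\Gamma(z+e)-\Gamma(z)-\Gamma(z'+e')+\Gamma(z')|\le C|e-e'|+C|e||z-z'| .
$$
Lemma 5(b) now gives, for all $\vartheta,\vartheta'\in\Theta_0$,
$$
|R_g^\vartheta|\le C,\qquad\mathbf E|R_g^\vartheta|\le C\sqrt\delta,\qquad\mathbf E|R_g^\vartheta-R_g^{\vartheta'}|\le C\sqrt\delta\,|\vartheta-\vartheta'|. \tag{11}
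$$

*Step 2: the interquartile mean in the frozen model.* Fix $\vartheta$ and a coordinate. Let $F^\vartheta$ be the distribution function of that coordinate of $R_g^\vartheta$, and let $\widehat F$ be its empirical version in the window. Groups at lag $d$ are independent given $\chi$, and their noise indices are at least $(d-1)m_*p_*$ apart. By (5) and (4),
$$
\operatorname{Var}\widehat F(x)\le C\big(m_*^{-1}+(m_*^2p_*)^{-v}\big)\le C\delta .
$$
With $\Phi(t)=((2t-\frac12)\vee0)\wedge1$, we have
$$
\operatorname{mid}(\widehat F)-\operatorname{mid}(F^\vartheta)=\int\big[\Phi(F^\vartheta(x))-\Phi(\widehat F(x))\big]\,dx ,
$$
and the integrand vanishes for $|x|>C$.

The set $\{|x|\le8\mathbf E|R_g^\vartheta|\}$ has length at most $C\sqrt\delta$. On it, the integrand has $L^1$ norm at most $C\sqrt\delta$. Outside it, $F^\vartheta(x)\notin(\frac18,\frac78)$ by Markov's inequality. There the integrand vanishes unless $|\widehat F(x)-F^\vartheta(x)|\ge\frac18$, which has probability at most $C\delta$. Thus
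$$
\mathbf E\big|\operatorname{mid}(\widehat F)-\operatorname{mid}(F^\vartheta)\big|\le C\delta. \tag{12}
$$

*Step 3: return to the data.* The functional $\operatorname{mid}$ commutes with shifts and is 2-Lipschitz for the Wasserstein distance of order one. Let group $g$ start at $s_g$. By Lemma 4, its statistic is within $C\delta$ in $L^1$ of $\mathcal S(\varphi(\vartheta_{s_g},\cdot))+R_g^{\vartheta_{s_g}}$. Replacing $\vartheta_{s_g}$ by $\vartheta_s$ costs another $C\delta$. This follows from Lemma 5(c) and (11), conditionally on $\mathcal F_{s_g}$.

Apply (12) conditionally on $\mathcal F_s$, and then Lemma 5(c). The claim follows with $\mathbf b_*(\vartheta)=\mathbf b_{p_*}(\vartheta)+\operatorname{mid}(F^\vartheta)$, taken coordinatewise. This function is $C\sqrt\delta$-Lipschitz by (11) and $p_*^{-v}\le\sqrt\delta$. $\square$

The last lemma serves the lower bound. We write $\mathsf H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

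**Lemma 8.** *Fix an integer $r\ge1$. For $d,x\in(0,1]$ there are symmetric compound Poisson laws $G_0$ and $G_1$, with intensities at most $C_rd/x^2$ and jumps bounded by $rx$, such that*
$$
\mathsf H^2\big(\mathcal N(0,1)*G_0,\ \mathcal N(0,1+d)*G_1\big)\le C_r\,d^2x^{4r}.
$$

**Proof.** Solve the Vandermonde system $\sum_{l=1}^ra_ll^2=1$ and $\sum_{l=1}^ra_ll^{2j}=0$ for $2\le j\le r$. Let $\nu=\nu^+-\nu^-$ be the signed measure with mass $a_l/(2x^2)$ at each of the points $\pm lx$. For $t\in[0,1]$, let $G_t$ be compound Poisson with Lévy measure $d\,((1-t)\nu^++t\nu^-)$. Let $\phi_t$ be the density of $\mathcal N(0,1+td)$, and put $f_t=G_t*\phi_t$. Differentiating the characteristic function gives $\partial_tf_t=d\,G_t*\rho_t$, where
$$
\rho_t(z)=\tfrac12\phi_t''(z)-\int\big(\phi_t(z-y)-\phi_t(z)\big)\,\nu(dy).
$$
By Taylor's formula and the choice of the $a_l$,
$$
|\rho_t(z)|\le C_rx^{2r}\sup_{|y|\le r}|\phi_t^{(2r+2)}(z+y)| .
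$$
Hence $\int\rho_t^2/\phi_t\le C_rx^{4r}$. By the Cauchy–Schwarz inequality, $(G_t*\rho_t)^2\le f_t\cdot G_t*(\rho_t^2/\phi_t)$. Therefore
$$
\mathsf H^2(f_0,f_1)\le\frac14\int_0^1\!\!\int\frac{(\partial_tf_t)^2}{f_t}\,dz\,dt\le C_r\,d^2x^{4r}.\qquad\square
$$

### A.3. Proof of main theorems

**Proof of Theorem 1, part 1.** By Lemma 5(a), it suffices to show that $\mathbf E\|\widehat S-\sigma_\tau^2\mathbf 1\|\le C\delta$.

*The case $h\le400\delta^2$.* The number of cells is of order $\delta^{-2}$. Also $\sqrt\Delta\le C\delta$, and $p_0^{-v}\le\delta$ by (4). Let $\bar\phi$ be the average of $\varphi(\vartheta_{t_j},u)$ over the cells. Lemma 4 and (8) give $\mathbf E|\bar U-\bar\phi|\le C\delta$. Since $\Psi$ does not depend on $w$, Lemma 3(a,b) shows that the two coordinates of $\bar\phi$ satisfy
$$
\mathbf E\big|\bar\phi_2-e^{-\Psi(\vartheta_\tau,u)}\bar\phi_1\big|\le C(p_0^{-v}+\sqrt h)\le C\delta .
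$$
The numbers $\bar\phi_1$, $\bar\phi_2$ and $e^{-\Psi}$ lie within $1/4$ of $1$. So $\mathbf E|\Gamma(\bar U)-\operatorname{Re}\Psi(\vartheta_\tau,u)|\le C\delta$, and (10) finishes this case.

*The case $h>400\delta^2$.* We treat the three parts of (3) in turn.

For the first part, $(np_0)^{-v/2}\le p_0^{-v}\le\delta$ and $n^{-v'}\le\delta$. Lemmas 5(c) and 6 give
$$
\mathbf E\big\|\widehat C(p_0,I_0)-\langle\sigma^2\rangle_{I_0}\mathbf 1\big\|\le C\delta .
$$

For $1\le j\le J$, put $h_j=|I_j|=h2^{-j}\ge\delta$. Then $p_j\ge n\delta^2h_j^2\ge\sqrt n$, and (4) gives
$$
\sqrt{\frac{p_j}{nh_j}}\le C\delta2^{-j/4},\qquad(nh_j)^{-v'}\le\delta\Big(\frac\delta{h_j}\Big)^{v'},\qquad(np_j)^{-v/2}\le\delta\Big(\frac\delta{h_j}\Big)^{v}.
$$
The two terms in the $j$th bracket use the same function $\mathbf b_{p_j}$. Since $v\le1/4$,
$$
\mathbf E\big|\langle\mathbf b_{p_j}(\vartheta)\rangle_{I_j}-\langle\mathbf b_{p_j}(\vartheta)\rangle_{I_{j-1}}\big|\le Cp_j^{-v}\sqrt{h_j}\le C\delta\,2^{3jv/2-j/2}\le C\delta2^{-j/8}.
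$$
By Lemma 6, the $j$th bracket therefore estimates $(\langle\sigma^2\rangle_{I_j}-\langle\sigma^2\rangle_{I_{j-1}})\mathbf 1$ with expected error at most
$$
C\delta\big(2^{-j/8}+(\delta/h_j)^{v'}\big)
$$
in the seminorm. Both terms are geometric in $j$, so their sum over $1\le j\le J$ is at most $C\delta$.

For the last part, note that $400\delta^2\le|I_J|\le2\delta$, and apply Lemma 7. The values of $\mathbf b_*(\vartheta_s)$ at two times in $I_J$ differ by at most $C\sqrt\delta\,|I_J|^{1/2}\le C\delta$ in $L^1$. The short window nearest to $\tau$ starts within $C\delta^2$ of $\tau$. The average of $\sigma_s^2$ over the starting times is within $C\delta$ of $\langle\sigma^2\rangle_{I_J}$ in $L^1$. Hence
$$
\mathbf E\big\|\widehat W_\tau-\overline W-(\sigma_\tau^2-\langle\sigma^2\rangle_{I_J})\mathbf 1\big\|\le C\delta .
$$
The targets of the three parts add up to $\sigma_\tau^2\mathbf 1$. $\square$

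**Proof of Theorem 1, part 2.** Here $v>0$ is arbitrary. Suppose that two laws of the data are within $1/2$ in total variation and that their targets differ by $2r$. Then every estimator has an error of at least $r$, with probability at least $1/4$, under one of them. We construct such a pair for each of the two terms of $\delta$. Throughout, $X=\int\sigma\,dB$, $w\equiv1$, and $\varepsilon>0$ is a small constant.

*Step 1: the term $n^{-1/8}$.* This bound is of a standard type, and we include it for completeness. Let the noise be i.i.d. $\mathcal N(0,1)$. Compare $\sigma^2\equiv1$ with
$$
\sigma_t^2=1+\varepsilon\,(n^{-1/4}-|t-\tau|)_+^{1/2}.
$$
The observation $Y_0$ carries no information. The vector $\sqrt n\,(Y_1,Y_2-Y_1,\dots,Y_n-Y_{n-1})$ has covariance $\Sigma$ or $\Sigma+\operatorname{diag}(d_i)$. Here $0\le d_i\le\varepsilon n^{-1/8}$, and at most $4n^{3/4}$ of the $d_i$ are nonzero.

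With $x_{n+1}=0$ and $(\nabla x)_j=x_j-x_{j+1}$, we have $x^\top\Sigma x=|x|^2+n|\nabla x|^2$. So
$$
x_i^2\le2|x||\nabla x|\le n^{-1/2}x^\top\Sigma x .
$$
This gives $(\Sigma^{-2})_{ii}\le(\Sigma^{-1})_{ii}\le n^{-1/2}$. The Kullback–Leibler divergence of the second law from the first is at most
$$
\frac14\sum_{i,j}d_id_j\big((\Sigma^{-1})_{ij}\big)^2\le\frac14\max_jd_j\sum_id_i(\Sigma^{-2})_{ii}\le\varepsilon^2 .
$$
Pinsker's inequality completes this step.

*Step 2: a stationary Lévy construction.* Put $s_0=(nh)^{-1/(2v+1)}$ and $d=\varepsilon s_0^v$, so that $nh\,s_0d^2=\varepsilon^2$. We compare the constant volatilities $\sigma^2=1$ and $\sigma^2=1+d$.

Give the integers i.i.d. uniform marks $s_i\in(0,1)$. Call $i$ a *root* if $s_i\le s_0$. For any other $i$, let $a_i<i<b_i$ be the nearest integers with marks smaller than $s_i$. Let $\psi_i$ be the tent function with support $[a_i,b_i]$ and peak
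$$
\psi_i(i)=\Big(\frac{(i-a_i)(b_i-i)}{n(b_i-a_i)}\Big)^{1/2}.
$$

Extend $B$ to the real line. Reveal $B_{j/n}$ first at the roots, and then between consecutive roots in increasing order of the marks. This gives
$$
B_{j/n}=\bar B_j+\sum_{i\text{ not a root}}\xi_i\psi_i(j),
$$
where $\bar B$ interpolates linearly between the roots. For a root $i$, let $\xi_i$ be the standardized increment of $B$ since the preceding root. Given the marks, all the $\xi_i$ are independent $\mathcal N(0,1)$.

Let $\eta_i=0$ at the roots. At any other $i$, draw $\eta_i$ from the law $G_0$ of Lemma 8 under the first hypothesis, and from $G_1$ under the second. The parameters are $r=\lceil1/v\rceil$ and $x=(s_0/s_i)^{v/2}$. The pairs $(s_i,\eta_i)$ are i.i.d. and independent of $B$. Put
$$
\chi^\circ_j=\sum_i\eta_i\psi_i(j),
$$
and let $\chi$ be $\chi^\circ$ plus independent i.i.d. $\mathcal N(0,1)$ variables. This noise is strictly stationary and symmetric.

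Let $\ell$ be the distance between the roots on either side of $0$. Then $\sum_i\psi_i(0)^2\le\ell/n$, because this sum is the variance of a Brownian bridge. Given the marks, $\chi_0^\circ$ is therefore a symmetric compound Poisson variable with variance at most $Cd\ell/n$ and jumps at most $r\sqrt{\ell/n}$. Since $ns_0\ge1$, each moment of $\ell/n$ is bounded, and hence so is each moment of $\chi_0$. For small $\varepsilon$ we have $\mathbf E\chi_0^2\le2$, which gives the tail bound in Assumption 3.

*Step 3: the mixing rate.* Call tent $i$ *active* if $\eta_i\ne0$. Given the marks, this has probability at most $Cd/x^2=C\varepsilon s_i^v$. Let $k\ge1$ and $D_i=k+\operatorname{dist}(i,[0,k])$. If $[a_i,b_i]\supset[0,k]$, then at least $D_i-2$ specified marks exceed $s_i$. So
$$
\mathrm P(\text{an active tent covers }[0,k])\le C\varepsilon\sum_i\int_0^1s^v(1-s)^{(D_i-2)_+}ds\le C\varepsilon\sum_iD_i^{-1-v}\le C\varepsilon k^{-v}. \tag{13}
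$$

Now let $k\ge2$ and $m=\lfloor k/2\rfloor$. In $(\chi_j)_{j\le0}$, keep only the tents with $b_i\le m$. In $(\chi_j)_{j\ge k}$, keep only those with $a_i\ge m+1$. The two modified sequences depend on disjoint sets of indices, so they are independent. They agree with the original sequences unless an active tent covers $[0,m]$ or $[m,k]$. By (13), $\alpha(k)\le C\varepsilon k^{-v}$. Since always $\alpha(1)\le1/4$, both models lie in $\mathcal P(v)$ when $\varepsilon$ is small.

*Step 4: the distance between the two laws.* Adding the Gaussian white noise cannot increase total variation, so we omit it. Let $i_0,\dots,i_1$ be the observed indices. Let $\mathcal J$ consist of the integers after the last root at or before $i_0$, up to and including the first root at or after $i_1$.

Under both hypotheses, the increments $Y_j-Y_{i_0}$ are the same function of the marks and of $(\sigma\xi_i+\eta_i)_{i\in\mathcal J}$. Given the marks, these variables are independent. The squared Hellinger distance between the two laws of the $i$th one is at most $Cd^2(1\wedge(s_0/s_i)^2)$. For roots this is immediate, and otherwise it follows from Lemma 8 because $rv\ge1$. The expectation of this bound is at most $Cd^2s_0$.

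An index $i\notin[i_0,i_1]$ can belong to $\mathcal J$ only if no root lies strictly between $i$ and $[i_0,i_1]$. This event is independent of $s_i$, and these probabilities sum to at most $2/s_0$. Hence the squared Hellinger distance between the two laws of the increments is at most
$$
C(nh+1+2/s_0)\,d^2s_0\le C\varepsilon^2 .
$$

By (13), $Y_{i_0}=X_{i_0/n}$ outside an event of probability at most $C\varepsilon$. The variable $X_{i_0/n}$ is independent of the increments, and its two laws are within $Cd$ in total variation. So the two laws of the data are within $C\varepsilon\le1/2$, while the targets differ by $d=\varepsilon(nh)^{-v/(2v+1)}$. $\square$

**Proof of Theorem 2.** Put $d=\varepsilon n^{-v/(2v+3)}$, $\rho=1-(nd^2)^{-1}$ and $\pi=d^3/2$. Consider the law with mass $1-\pi$ at $0$ and mass $\pi/2$ at each of $\pm1$. Let $\chi$ be the stationary Markov chain that keeps its value with probability $\rho$ and otherwise is redrawn from this law. Then
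$$
\alpha(k)\le2\pi\rho^k\le Cd^3(nd^2)^vk^{-v}\le Ak^{-v}
$$
for small $\varepsilon$.

The autocovariances of $\chi$ are $\pi\rho^{|k|}$. So the vector $(\sqrt n(\chi_i-\chi_{i-1}))_{i\le n}$ has covariance $d\,\mathrm{Id}+E$, where $E_{ii}=0$ and $E_{ij}=-\frac12d(1-\rho)\rho^{|i-j|-1}$ for $i\ne j$. The Frobenius norm satisfies $\|E\|_F^2\le nd^2(1-\rho)=1$.

Write $Q=a_0+y^\top\mathsf Ay$, where $y_i=\sqrt n(Y_i-Y_{i-1})$ and $\mathsf A$ is symmetric. Let $\mathcal R$ be the maximal risk of $Q$. Compare $X=B$, observed with this noise, and $X=\sqrt{1+d}\,B$, observed without noise. The two expectations of $Q$ differ by $|\operatorname{tr}\mathsf AE|\le\|\mathsf A\|_F$, and each is within $\mathcal R$ of its target.

In the second model, $Q-\mathbf EQ$ is a centered Gaussian quadratic form. Its $L^1$ and $L^2$ norms are equivalent, so $\|\mathsf A\|_F\le C\,\mathbf E|Q-\mathbf EQ|\le2C\mathcal R$. Thus $d\le(2+2C)\mathcal R$. $\square$

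**Proof of Theorem 3.** Step 1 of the lower bound applies to $\sigma_\tau^2-\sigma_{\tau'}^2$, because the perturbation vanishes at $\tau'$ for large $n$. This shows that $n^{-1/8}$ cannot be improved. For every $v>0$, the models of Steps 2–4 lie in $\mathcal Q$ when $\varepsilon$ is small. This excludes every polynomial rate for $\sigma_\tau^2$.

For the upper bound, put $\delta=n^{-1/8}$ and take $u_0$ from Lemma 3. Include $\widetilde B$ in the filtration and in the definition of $M$. All bounds below are uniform over $\mathcal Q$.

*Step 1: freezing.* For $t\in\{\tau',\tau\}$, define $H_t(x)$ as $\widehat H_t(x)$, but with $X$ replaced by
$$
\sigma_tB+\sum_{k:\,\beta_k>4/3}\gamma_0^{(k)}L^{(k)} .
$$
If $\beta_k\le4/3$, then Assumption 2 and monotonicity give $\nu_k(\{|y|>x\})\le Cx^{-4/3}$. Split the jumps of $L^{(k)}$ at size $\Delta^{3/4}$. Bounding the small ones in $L^2$ and the large ones in $L^1$ gives $\mathbf E\sup_{s\le3\Delta}|L_s^{(k)}|\le C\Delta^{3/4}$. Dropping such a component therefore changes $U$ by at most $C\Delta^{1/4}\le C\delta$ in $L^1$.

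The $N$ groups span a time of order $\delta^2$, and the pathwise bounds from (T2) do not depend on $x$. So the proof of Lemma 4 and (T3) give
$$
\mathbf E\sup_x|\widehat H_t(x)-H_t(x)|\le C\delta. \tag{14}
$$
From now on, $V_g$ refers to the frozen data.

*Step 2: matching.* Let $x^*=x_0+\sigma_{\tau'}^2-\sigma_\tau^2$. It is $\mathcal F_\tau$-measurable and lies in $[1,2A^2+1]$.

Given $\mathcal F_t$, the law of $(V_g(x))_g$ depends on $(\sigma_t,x)$ only through $\sigma_t^2+x$. It is that of a stationary sequence bounded by 1. Its terms are independent given $\chi$, so its mixing coefficients are at most those of $\chi$. The remaining jump coefficients and $w$ are the same at $\tau$ and $\tau'$.

Lemma 1 therefore places $H_\tau(x^*)$ and $H_{\tau'}(x_0)$ within $O_p(N^{-1/2})$ of the same center. By (14) and the definition of $\hat x$,
$$
H_\tau(\hat x)-H_\tau(x^*)=O_p(\delta). \tag{15}
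$$

*Step 3: slope of the mean.* Work conditionally on $\mathcal F_\tau$. Let $f(c)$ be the mean of $V_g(x)$ when $\sigma_\tau^2+x=c\in[1,3A^2+1]$. It is the value of $\operatorname{Re}\varphi_1$ for the Brownian coefficient $\sqrt c\le A^3$. For $c<c'$, Lemma 3(a,b) gives
$$
f(c)-f(c')\ge\tfrac34\big(1-e^{-u_0^2(c'-c)/4}\big)-C\ell_0^{-1/2}(c'-c),
$$
with $C$ independent of $\ell_0\ge3$. Fix $\ell_0$ so large that the right side is at least $4a(c'-c)$ for some constant $a>0$.

*Step 4: slope of the statistic.* For $x\ne x^*$ put
$$
e_g=\frac{\big|V_g(x)-V_g(x^*)-f(\sigma_\tau^2+x)+f(\sigma_\tau^2+x^*)\big|}{|x-x^*|}.
$$
By (T1), (T3) and Step 3,
$$
|H_\tau(x)-H_\tau(x^*)|\ge(4a-C\bar e)\,|x-x^*| .
$$
Since $x\ge1$, each $U$ is $CM$-Lipschitz in $x$. Applying (7) to the cells of a group gives $\mathbf Ee_g\le C(k_0^{-1}+\alpha(p/2))^{1/2}$. Applying it to the groups gives $\operatorname{Var}\bar e\le C(N^{-1}+\alpha(p/2))$. Fix $k_0$ large. By Chebyshev's inequality, for each $x$,
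$$
|H_\tau(x)-H_\tau(x^*)|\ge2a|x-x^*| \tag{16}
$$
outside an event of probability at most $C(\log n)^{-16}$.

By (T3) and Chebyshev's inequality for the independent variables $M$, the function $H_\tau$ is $C_1$-Lipschitz with probability tending to one, for some constant $C_1\ge a$. There are $O(\log n)$ points $x^*\pm\delta(1+a/C_1)^i$, $i\ge0$, in $[1,2A^2+1]$. With probability tending to one, (16) holds at all of them.

If $|x-x^*|\ge\delta$, one of these points, $x'$, lies between $x^*$ and $x$ and satisfies $|x-x'|\le(a/C_1)|x'-x^*|$. On the two events just described,
$$
|H_\tau(x)-H_\tau(x^*)|\ge a|x'-x^*|\ge\tfrac a2|x-x^*| .
$$
Together with (15), this gives $\hat x-x^*=O_p(\delta)$. Since $\widehat D_n-(\sigma_\tau^2-\sigma_{\tau'}^2)=x^*-\hat x$, the proof is complete. $\square$
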